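# Delay of Embeddings for In-Network Computation: A Near-Quadratic Separation and a Matching Black-Box Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of distributed data is given as a directed acyclic graph of operations and is to be computed on an undirected network. Every value is one word, each link carries one word per round in each direction, and local computation is free. The standard method embeds the graph in the network, so that nodes evaluate operations and forward the results. We ask how much delay this loses against protocols that may send arbitrary messages.

We first show that the loss can be polynomial, even for operations with no algebraic structure. We give an $n$-node network and a computation graph of in-degree two for which every embedding, even with recomputation, has delay $\Omega(n/\log^2 n)$. Yet for almost every choice of operations on sufficiently long words, a protocol has delay $O(\sqrt n)$. Next, we show that this quadratic loss is the worst possible, up to logarithmic factors, for protocols that access random operations through evaluation and inversion queries. Here the words must be long relative to the instance size $N$ and the logarithms of the delay and the number of queries. Every such protocol of delay $T$ yields an embedding with recomputation of delay $O(T^2\log^4N)$. The loss is only polylogarithmic if, in addition, the graph has bounded depth or each operation is queried at only one node.

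## I. Introduction

### A. Background

Sensor networks [1] and data processing frameworks such as MapReduce [2] compute functions of data that is spread over a network. The function is usually supplied as a directed acyclic graph (DAG), and one decides where each operation is performed and how its result is routed. Vyavahare, Limaye and Manjunath [3] formulate the search for such an *embedding* of minimum delay. Their algorithms assume links of unlimited capacity, and they close by describing the delay when a link carries one value at a time. The corresponding throughput problem is treated for trees in [4], and for DAGs with recomputation in [5].

This line of work optimizes over embeddings, whereas the underlying goal is to obtain the function quickly. The two can clearly differ for special operations. For example, a sum can be reassociated. Our question is whether they differ for typical operations, which offer no such identities.

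Earlier results suggest that in undirected networks they should not differ by much. For the throughput of several classes of functions, packing computation trees is within a logarithmic factor of optimal [6]. For pure communication, coding can beat routing [7], but by at most $O(\log n)$ in throughput, even with many multicast sessions [8]. Closest to our question, Haeupler, Wajc and Zuzic [9] show that coding reduces the completion time of $k$ equal-sized unicasts by a factor of at most $O(\log^2k)$. The completion time of broadcast is studied in [10], and [8] asks for a bound for many multicast sessions.

For computation, Chattopadhyay, Langberg, Li and Rudra [11] determine the round complexity of specific functions on every network, up to polylogarithmic factors. Coding and redundant computation for chains of functions are studied in [12]. Coded MapReduce [13] has large gains for arbitrary operations, but it uses a broadcast medium.

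To our knowledge, no polynomial gap in delay was known on undirected point-to-point networks for random operations on long words. We show that there is one, and we determine its largest size for protocols that query the operations as black boxes.

### B. Organization of the Paper

Section II defines the model, which has unit links, one-word values and free local computation. An embedding with recomputation and a timetable for its transmissions is called a *schedule*.

Section III gives an instance on which every schedule has delay $\Omega(n/\log^2n)$, while a protocol has delay $O(\sqrt n)$ for almost all operations on long words. The protocol runs the computation backwards. That a computation can be sequential forwards and parallel backwards is familiar from cipher block chaining and from encodings for proofs of storage [14], [15]. Our lower bound uses the good-vertex argument of Erdős, Graham and Szemerédi [16], together with an argument that rules out recomputation.

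Section IV proves the matching bound. A query protocol of delay $T$ that succeeds on random operations and long words (Definition 3) yields a schedule of delay $O(T^2\log^4N)$. The proof combines the cuts in time of [9], [11] with a compression argument of the kind used for pebbling [17], [18]. Its main new step handles nodes that need one another's results, by random sampling in the spirit of Clarkson [19].

Section V gives two cases in which the loss for such protocols is polylogarithmic. Section VI discusses the limits of the results.

## II. Preliminaries

The network is a connected undirected graph $\mathcal N=(V,E)$ with $n\ge2$ nodes and $m$ links. Parallel links are allowed.

The computation graph is a DAG $\mathcal G=(\Omega,\Gamma)$ with $p$ vertices. Its vertices of in-degree zero are the *sources*, and each is located at a given node. The other vertices are *operations*, and the *operands* of an operation are its immediate predecessors, in a fixed order. Some vertices are *outputs*, each required at one or more given nodes. We write $N=m+p+2$. Logarithms are to base two.

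Every vertex carries a word from $\Sigma=\{0,1\}^b$. An *interpretation* assigns a function $g_\omega:\Sigma^k\to\Sigma$ to every operation $\omega$ with $k$ operands. Together with the source data, it determines the *true value* of every vertex.

At each time $t=0,1,2,\ldots$, every node computes instantaneously and then sends one word on each incident link. The word arrives at time $t+1$.

**Definition 1.** In a *schedule*, each node initially holds its own sources. A node may evaluate any operation whose operands it holds, and may send any vertex that it holds. It keeps everything that it evaluates or receives. The delay is the first time at which every output is held wherever it is required. The minimum delay of a schedule is denoted $\mathrm{OPT}$.

An operation may be evaluated at any number of nodes, as in [5]. Every embedding of [3], run under the bounded-capacity rule of that paper with unit weights and zero processing delays, is a schedule. Note that $\mathrm{OPT}$ depends neither on $b$ nor on the interpretation.

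**Definition 2.** In a *protocol*, the nodes know $\mathcal G$ and $\mathcal N$, share random coins, and send arbitrary functions of what they have seen. They access the interpretation by *queries*. A query names an operation $\omega$ and fixes all but one entry of a tuple $(x_1,\ldots,x_k,y)$. The answer is the set of words for the remaining entry that make $g_\omega(x_1,\ldots,x_k)=y$. The query is *forward* if the remaining entry is $y$, and *backward* otherwise. A protocol has delay $T$ if the nodes announce their outputs at time $T$.

**Definition 3.** A protocol of delay $T\ge1$ is *admissible* if the following hold.

1. It is correct with probability at least $1/2$ over its coins, uniformly random source data and a uniformly random interpretation.
2. It makes at most $M$ queries in total in every run, where $2^b\ge4(T+2)^n(M+1)^p$.

For a fixed instance and delay, the second condition holds for all large $b$ whenever $M=2^{o(b)}$.

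**Example 1.** Let $y_i=g_i(x_i,y_{i-1})$ for $i=1,\ldots,r$, where each $g_i$ is injective in its first operand, and let the network be the path $0,1,\ldots,r$. Evaluating $g_i$ at node $i$ takes $r$ rounds. However, if every node $i$ holds $y_i$, then one round and one backward query give it $x_i$.

This is not yet a separation, since whoever supplied $y_i$ could also supply $x_i$ at twice the cost. In the next section the backward step is repeated $\sqrt r$ times.

## III. Embeddings Can Be Slow

Let $K\ge2$ be even, $r=2^K$ and $S=\sqrt r$. The network has *workers* $0,\ldots,r-1$ and one *hub*, so $n=r+1$. Two workers are linked if their difference is a power of two. The hub is linked to the $S$ workers whose index is a multiple of $S$. Every worker has at most $3K$ links.

The computation acts on registers $z[0],\ldots,z[r-1]$, whose initial values are sources at the hub. It makes $S$ sweeps, and each assignment is a separate operation.

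```
for s = 1, ..., S
    for i = 1, ..., r-1
        for k = 0, ..., floor(log i)
            z[i] <- g_{s,i,k}( z[i], z[i - 2^k] )
```

The *block* $B(s,i)$ consists of the operations with indices $s,i$. Let $z_i^s$ be the vertex stored in register $i$ after sweep $s$.

For every $1\le s\le S$ and $0\le i<r$ there is also a source $w_{s,i}$ at worker $i$, and an operation $\beta_{s,i}$ with operands $z_i^s$ and $w_{s,i}$. For each $i$, a chain of binary operations combines $\beta_{1,i},\ldots,\beta_{S,i}$. A complete binary tree combines the $r$ results in their natural order. Its root is the only output and is required at worker $0$. Thus $p=O(r^{3/2}K)$, and every vertex has a path to the output.

**Theorem 1.** *The following hold for this instance.*

1. *$\mathrm{OPT}\ge r/(500K^2)$.*
2. *Let $b\ge2$ satisfy $b\ge KS\lceil\log b\rceil$. There is a deterministic protocol with delay at most $5\sqrt r$ and at most $3p$ queries that is correct on all source data, for all but a fraction $p\,4^b/b!$ of the interpretations.*
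3. *If every sweep operation is injective in its first operand, the same delay is achieved for every $b\ge1$.*

Words of $O(\sqrt n\log^2n)$ bits suffice in part 2, and the exceptional fraction tends to zero as $r$ grows.

### A. The Protocol

**Protocol overview:** The hub performs all the sweeps and gives each worker only the final value of its register, together with one word of hints. The workers then undo one sweep per round.

Call an interpretation *tame* if every equation $g_{s,i,k}(x,z)=y$ has at most $b$ solutions $x$. For a random interpretation, a given equation has more than $b$ solutions with probability at most
$$\binom{2^b}{b+1}2^{-b(b+1)}\le \frac1{b!}.$$
There are at most $p\,4^b$ equations, so all but a fraction $p\,4^b/b!$ of the interpretations are tame.

**Protocol description:** For a tame interpretation, the protocol has three steps.

1. At time $0$ the hub evaluates all sweep operations. For each one it makes a backward query and records the rank of the true first operand among the solutions. The ranks for one register take at most $KS\lceil\log b\rceil\le b$ bits and form its *hint*. The hub sends $z_i^S$ and this hint to worker $i$, through the workers $S\lfloor i/S\rfloor,S\lfloor i/S\rfloor+1,\ldots,i$.
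2. For $s=S,\ldots,1$, every worker $i$ sends $z_i^s$ to its neighbors. It then knows the second operand of every operation in $B(s,i)$. Using backward queries and its hint, it undoes these operations from last to first and obtains $z_i^{s-1}$.
3. Worker $i$ evaluates the operations $\beta_{s,i}$ and combines them. For $k=0,\ldots,K-1$, each worker $i\equiv2^k\pmod{2^{k+1}}$ sends its current result to worker $i-2^k$, which applies the next operation of the binary tree.

*Proof of Theorem 1, parts 2 and 3.* Step 1 pipelines $2S$ words along each of $S$ link-disjoint paths of $S$ links, so it takes at most $3S$ rounds. Step 2 takes $S$ rounds, and step 3 takes $K\le S$ rounds. Each operation is queried at most three times. For injective operations no hints are needed. ∎

### B. Analysis of Schedules

Fix a schedule of delay $L\ge1$, and ignore everything after time $L$. Call a pair $(s,i)$ *exposed* if $i=0$, or if a link of the hub carries $w_{s,i}$ or a vertex of $B(s,i)$.

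The links of the hub carry at most $2SL$ words, and each word exposes at most one pair. Hence there is a sweep whose set $X$ of exposed registers has
$$|X|\le2L+1\le3L.$$
We fix this sweep and drop $s$ from the notation.

Let $t_i$ be the first time at which some worker holds $z_i$. If $i\notin X$, the hub never holds $w_i$. So $\beta_i$ is evaluated at a worker, and $t_i\le L$.

Suppose that $i\notin X$ and that a worker holds a vertex of $B(i)$ at time $t$. The first worker to hold this vertex must have evaluated it, and so held its operands. Repeating the argument, all earlier operations of $B(i)$ were evaluated at workers by time $t$. Therefore, for $i\notin X$,

$$\text{no worker holds a vertex of }B(i)\text{ before time }t_{i-1},\tag{1}$$

$$t_{i-2^k}\le t_i\quad\text{whenever }2^k\le i.\tag{2}$$

Call a register $i$ *good* if
$$|X\cap(i-2^k,i+2^k)|\le\frac{2^k}{10K}\qquad\text{for }k=0,\ldots,K,$$
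and *bad* otherwise. The case $k=0$ shows that good registers are not in $X$.

**Lemma 1.** *At most $120KL$ registers are bad. If $j<i$ are both good, then $t_j\le t_i$.*

*Proof.* Every bad register lies in an interval $I$ of integers with $|I|\le20K|X\cap I|$. A minimal subfamily of these intervals with the same union covers each integer at most twice. So the union has at most $40K|X|\le120KL$ elements.

For the second claim, let $d=i-j$ and let $\kappa\le K$ be least with $2^\kappa>d$. Choose $a$ uniformly from $\{0,\ldots,d\}$, and put $a'=d-a$, which is also uniform. Consider the sequence
$$i-(a\bmod2^k)\quad(k=0,\ldots,\kappa),\qquad\text{followed by}\qquad j+(a'\bmod2^k)\quad(k=\kappa,\ldots,0).$$
It goes from $i$ to $j$, and each step either stays in place or decreases by a power of two.

Each residue of $a$ or $a'$ modulo $2^k$ has probability at most $2^{\kappa-k}/(d+1)\le2^{1-k}$. Since $i$ and $j$ are good, each term lies in $X$ with probability at most $1/(5K)$. There are at most $2K+2<5K$ terms, so for some $a$ the sequence avoids $X$. Applying (2) along it gives $t_j\le t_i$. ∎

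A long chain of dependencies does not by itself force a large delay, because one worker can evaluate many operations in a single round. We show that in a fast schedule some worker would have to evaluate too much. It has no time to receive recent values, so it must recompute them, and this repeats at every scale.

*Proof of Theorem 1, part 1.* For each good $i$, fix a worker $v_i$ that holds $z_i$ at time $t_i$. Choose $i$ uniformly from $\{r/2,\ldots,r-1\}$ and, independently, $a$ uniformly from $\{0,\ldots,r/2-1\}$. Put
$$i_k=i-(a\bmod2^k),\qquad k=0,\ldots,K-1.$$
Then $i_0=i$ and $i_{K-1}=i-a\ge1$. Consider three events.

- $F_1$: for some $k$, one of $i_k$ and $i_k-1$ is bad.
- $F_2$: the event $F_1$ fails, and for some $k$ the worker $v_i$ has received a vertex of $B(i_k)$ by time $t_i$.
- $F_3$: the register $i$ is good, and $v_i$ at some time receives a value of register $i-a$. This means its initial value or a vertex of its block in any sweep.

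*One of the three events always occurs.* Suppose that $F_1$ and $F_2$ fail. If $v_i$ holds $z_{i_k}$ at time $t_i$, then it has evaluated all of $B(i_k)$ itself. Since $i_{k+1}\in\{i_k,i_k-2^k\}$, it also holds $z_{i_{k+1}}$. By induction it holds $z_{i-a}$.

The values of register $i-a$ form a chain that starts at a source of the hub, and each is an operand of the next. The earliest member of this chain that $v_i$ holds must have been received. So $F_3$ occurs.

*Probability of $F_1$.* Given $a$, each of the $2K$ registers $i_k$, $i_k-1$ is uniform on a set of size $r/2$. By Lemma 1,
$$\Pr[F_1]\le2K\cdot\frac{120KL}{r/2}=\frac{480K^2L}{r}.$$

*Probability of $F_2$.* Fix $k$. For good $i$, let $i^-$ be the least good register in $[i-2^k,i]$. Suppose that $j\in(i-2^k,i]$, that $j$ and $j-1$ are good, and that $v_i$ receives a vertex of $B(j)$ by time $t_i$.

The sender is a worker because $j\notin X$. By (1) and Lemma 1, the vertex is sent no earlier than $t_{j-1}\ge t_{i^-}$. It therefore arrives in $(t_{i^-},t_i]$. So for given $i$ there are at most $3K(t_i-t_{i^-})$ such registers $j$.

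Write $t_i-t_{i^-}$ as a sum of increments $t_{\alpha'}-t_\alpha$ between consecutive good registers $\alpha<\alpha'$. These increments are nonnegative, and all of them together add up to at most $L$. A given increment appears only when $\alpha<i\le\alpha+2^k$. Hence
$$\sum_{i\text{ good}}(t_i-t_{i^-})\le2^kL.$$
The pair $(i,i_k)$ is uniform on a set of size $2^kr/2$. Thus this $k$ contributes probability at most $6KL/r$, and $\Pr[F_2]\le6K^2L/r$.

*Probability of $F_3$.* The worker $v_i$ receives at most $3KL$ words, and each is a value of at most one register. Given $i$, the register $i-a$ is uniform on a set of size $r/2$. So $\Pr[F_3]\le6KL/r$.

Adding the three bounds gives $1\le500K^2L/r$. ∎

## IV. $\mathcal G$ is an Arbitrary DAG

We now show that no admissible protocol gains substantially more than the one above.

**Theorem 2.** *For any $\mathcal G$ and $\mathcal N$, if there is an admissible protocol of delay $T$, then $\mathrm{OPT}=O(T^2\log^4N)$.*

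We use two published results.

- **Padded partitions** [20], [21]. There is an absolute constant $c$ with the following property. For every $n$-point metric and every $\Delta>0$, there is a random partition into parts of diameter at most $c\Delta\log(2n)$ in which each given ball of radius $\Delta$ lies in a single part with probability at least $1/2$.
- **Packet routing** [22]. Suppose that packets are given simple paths of at most $h$ links, with at most $C$ paths through any link. Then they can all be delivered in $O(C+h)$ rounds.

### A. What a Protocol Reveals

Fix a run of the protocol. A query to $\omega$ *hits* $\omega$ if all its fixed entries are true values.

Let $P(v,t)$ be the set of operations that node $v$ hits at time $t$ and has not hit before. If $t=0$, add the sources of $v$. Let $A(v,t)$ consist of $P(v,t)$ and all operands of its members. If $t=T$, add the outputs required at $v$.

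A node that holds $A(v,t)\setminus P(v,t)$ can evaluate the operations of $P(v,t)$ in topological order. This is so whichever way the protocol queried them.

For $\theta:V\to\{-1,0,\ldots,T\}$, let $P(\theta)$ and $A(\theta)$ be the unions of $P(v,t)$ and $A(v,t)$ over all pairs with $t\le\theta(v)$. For any integer function $\theta$ on $V$, define, as in [11],
$$\operatorname{cap}(\theta)=\sum_{uv\in E}\max\{0,\ |\theta(u)-\theta(v)|-1\}.$$

**Lemma 2.** *Every admissible protocol has a run in which, for all $\theta$,*
$$|A(\theta)\setminus P(\theta)|\le\operatorname{cap}(\theta).\tag{3}$$

The proof is in the Appendix. From now on we use only (3).

### B. Delivering the Missing Values

**Definition 4.** A *task* gives each node $v$ three sets $H_v,R_v,P_v\subseteq\Omega$ with $R_v\cap P_v=\emptyset$. The node holds $H_v$ and requests $R_v$. Once it holds $R_v$, it can obtain $P_v$ locally and is then *complete*.

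The task has *span* $\Delta$, a positive integer, if for every $W\subseteq V$ and every $\varphi:V\to\{0,\ldots,\Delta\}$, at most $\operatorname{cap}(\varphi)$ vertices $\tau$ satisfy both of the following.

- (i) $\tau\in R_v$ for some $v\in W$ with $\varphi(v)=\Delta$.
- (ii) $\tau\notin H_u$ for all $u$ with $\varphi(u)>0$, and $\tau\notin P_u$ for all $u\in W$ with $\varphi(u)>0$.

A *request* is a pair $(v,\tau)$ with $\tau\in R_v$. For $v\in W$, its *$W$-servers* are the nodes $u$ with $\tau\in H_u$, together with the nodes $u\in W\setminus\{v\}$ with $\tau\in R_u\cup P_u$. Put
$$h=\lceil c\Delta\log(2n)\rceil,\qquad C=1+4h\ln(np).$$

**Lemma 3.** *For a task of span $\Delta$ and any $W\subseteq V$, there is a fractional flow $f_W$ that sends one unit to each request of a node in $W$ from its $W$-servers. The flow uses simple paths of at most $h$ links, and its total load on every link is at most $C$.*

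*Proof.* We use duality, as in [9]. Give the links prices $\pi_e\ge0$ with $\sum_e\pi_e=1$. The *cost* of a request is the least price of a path of at most $h$ links from one of its servers, or infinity if there is no such path. By the minimax theorem it suffices to show that, for every $\pi$, the costs add up to at most $C$.

Fix $\lambda>0$ and call a request *far* if its cost exceeds $\lambda$. Give link $e$ the length $\ell_e=1+\lfloor h\pi_e/\lambda\rfloor$. A path of length at most $h$ has at most $h$ links and price at most $\lambda$. Thus a far request has no server within distance $h$.

Take a partition of this metric into parts of diameter at most $h$ in which at least half of the far requests $(v,\tau)$ are *padded*. This means that the ball of radius $\Delta$ about $v$ lies in one part. For each part $Z$, put
$$\varphi_Z(u)=\min\{\Delta,\operatorname{dist}_\ell(u,V\setminus Z)\},$$
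where the distance to the empty set is infinite. This function is positive exactly on $Z$ and changes by at most $\ell_e$ across $e$. A link has an end in at most two parts, so
$$\sum_Z\operatorname{cap}(\varphi_Z)\le2\sum_e(\ell_e-1)\le\frac{2h}\lambda.$$

A padded far request $(v,\tau)$ with $v\in Z$ has $\varphi_Z(v)=\Delta$ and no server in $Z$. Also $\tau\notin P_v$. Hence $\tau$ satisfies (i) and (ii) for $\varphi_Z$. Two such requests in $Z$ concern different vertices, since otherwise each node would be a server for the other. So $Z$ contains at most $\operatorname{cap}(\varphi_Z)$ padded far requests, and there are at most $4h/\lambda$ far requests in all.

Taking $\lambda>4h$ shows that every cost is finite, and hence at most $1$. There are at most $np$ requests, so their total cost is at most
$$\int_0^1\min\{np,\,4h/\lambda\}\,d\lambda\le C.\qquad∎$$

The flow $f_V$ cannot be used directly. Its servers may themselves be incomplete, and they may be waiting for one another.

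**Algorithm overview:** We complete random sets of nodes whose sampling rate doubles in each phase. By symmetry, an old sample contains on average half of the servers that a new sample of the same rate would use.

**Algorithm description:** A *$\rho$-sample* contains each node independently with probability $\rho$. Let $J=\lceil c'\log N\rceil$ for a sufficiently large constant $c'$, and let $k_0=\lceil\log(4nJ)\rceil$.

> **Algorithm 1: Completing a task**
>
> 1. For each $\rho\in\{2^{-k_0},\ldots,1/2,1\}$, draw independent $\rho$-samples $U_{\rho,1},\ldots,U_{\rho,J}$. Let $U_\rho$ be their union.
> 2. For $\rho=2^{-k_0},\ldots,1/2$ in increasing order, complete the nodes of $U_{2\rho}$. Route their requests from the original holders and from $U_\rho$, along the paths constructed below.

### C. Analysis of Algorithm 1

**Lemma 4.** *In a task of span $\Delta$, a schedule can complete all nodes in $O(\Delta\log^4N)$ rounds.*

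*Proof.* Fix a flow $f_W$ from Lemma 3 for each $W$, and fix $\rho\le1/2$.

For a set $U$ and a request $d=(v,\tau)$, define a flow $f_{U,d}$ as follows. Draw a $\rho$-sample $U'$ conditioned on $v\in U'$. In $f_{U\cup U'}$, keep those paths serving $d$ that start in $U$ or at a node $u$ with $\tau\in H_u$. Then take the expectation over $U'$. If all nodes of $U$ are complete, every path of $f_{U,d}$ starts at a node that holds $\tau$.

For every node $v$ and link $e$,
$$\sum_{d\text{ at }v}f_{U,d}(e)\le C,\qquad\sum_d f_{U,d}(e)\le\frac C\rho.\tag{4}$$
The first sum is an average of loads that are each at most $C$. For the second, let $U'$ be an unconditioned $\rho$-sample. Then $\rho f_{U,d}(e)$ is at most the expected load that $d$ puts on $e$ in $f_{U\cup U'}$, and these expected loads add up to at most $C$.

Now let $U$ be a $\rho$-sample independent of $U'$. Condition on $W=U\cup U'$ and on $v\in U'$. The flow $f_W$ is then fixed, and each node of $W\setminus\{v\}$ lies in $U$ with probability $\rho/(2\rho-\rho^2)\ge1/2$. So the value of $f_{U,d}$, which lies in $[0,1]$, has expectation at least $1/2$.

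Put $f_d=J^{-1}\sum_jf_{U_{\rho,j},d}$. By Hoeffding's inequality, its value is below $1/4$ with probability at most $e^{-J/8}$. Suppose that this happens for no $d$, and scale every $f_d$ to a unit flow. The scaled flows satisfy (4) with $4C$ in place of $C$.

We use the Chernoff bound in the following form. A sum of independent $[0,1]$ variables with mean at most $\mu$ exceeds $6\mu$ with probability at most $2^{-6\mu}$.

Nodes belong to $U_{2\rho}$ independently of one another and of the flows $f_d$, each with probability at most $2\rho J$. On a given link, the requests of one node have load at most $4C$, and the requests of $U_{2\rho}$ have expected load at most $8JC$. Their load therefore exceeds $48JC$ with probability at most $2^{-12J}$.

Suppose that this happens on no link. Choose one path for each request of $U_{2\rho}$, independently, according to its unit flow. A given link gets more than $288JC$ paths with probability at most $2^{-12J}$.

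The first set $U_{2^{-k_0}}$ is empty with probability at least $3/4$. The other failure probabilities, over all phases, add up to at most
$$k_0\left(np\,e^{-J/8}+2m\,2^{-12J}\right)<\tfrac12.$$
Fix an outcome in which the first set is empty and no failure occurs. By packet routing, each phase takes $O(JC+h)=O(\Delta\log^3N)$ rounds. There are $k_0=O(\log N)$ phases, and the last one completes $U_1=V$. ∎

*Proof of Theorem 2.* Fix a run that satisfies (3). For $t=0,\ldots,T$ in turn, we make every node $v$ hold $A(v,t)$. The task at step $t$ is
$$H_v=\bigcup_{t'<t}A(v,t'),\qquad P_v=P(v,t),\qquad R_v=A(v,t)\setminus P(v,t).$$

We claim that it has span $t+1$. Given $W$ and $\varphi$, let $\sigma(u)=t$ for $u\in W$ and $\sigma(u)=t-1$ otherwise. Put $\theta=\min\{\varphi-1,\sigma\}$. Then
$$|\theta(u)-\theta(v)|\le\max\{|\varphi(u)-\varphi(v)|,1\},$$
so $\operatorname{cap}(\theta)\le\operatorname{cap}(\varphi)$.

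Let $\tau$ satisfy (i) and (ii). By (i), $\tau\in A(\theta)$. Suppose that $\tau\in P(u,t')$ with $t'\le\theta(u)$. Then $\varphi(u)>0$. If $t'<t$, then $\tau\in H_u$. If $t'=t$, then $u\in W$ and $\tau\in P_u$. Both cases contradict (ii). Hence $\tau\in A(\theta)\setminus P(\theta)$, and the claim follows from (3).

By Lemma 4, step $t$ takes $O((t+1)\log^4N)$ rounds. After step $T$ all outputs are in place. ∎

**Corollary 1.** *For arbitrarily large $T$ there are instances with $N=T^{O(1)}$ that have an admissible protocol of delay $T$ and satisfy $\mathrm{OPT}=\Omega(T^2/\log^2T)$. Thus Theorem 2 is tight up to a polylogarithmic factor.*

*Proof.* Take the instance of Theorem 1 with $T=5\sqrt r$ and $M=3p$. Its protocol is admissible when $b$ is a sufficiently large polynomial in $r$. ∎

## V. $\mathcal G$ has Bounded Depth, or Operations are Not Repeated

The graph of Section III is deep, and its protocol queries each operation at no more than two nodes. Both depth and repetition are needed for a polynomial gap.

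**Theorem 3.** *Suppose that there is an admissible protocol of delay $T$.*

1. *If every directed path of $\mathcal G$ has at most $D$ edges, then $\mathrm{OPT}=O((D+1)\,T\log^4N)$.*
2. *If in every run each operation is queried by at most one node, then $\mathrm{OPT}=O(T\log^5N)$.*

*Proof.* Fix a run that satisfies (3). All tasks in this proof have $P_v=\emptyset$.

*Part 1.* Let $Y_j$ be the set of vertices whose longest path from a source has $j$ edges. For $j=0,\ldots,D$ in turn, take the task
$$H_v=Y_j\cap\bigcup_tP(v,t),\qquad R_v=Y_j\cap\bigcup_tA(v,t).$$
Node $v$ can obtain $H_v$ locally, because the earlier tasks have delivered its operands. With $\theta=\varphi-1$, every vertex that satisfies (i) and (ii) lies in $A(\theta)\setminus P(\theta)$. So each task has span $T+1$, and Lemma 4 gives the bound.

*Part 2.* Broadcasting the sources one by one shows that $\mathrm{OPT}\le np$, so we may assume $T\le np$. Each vertex now lies in at most one set $P(v,t)$, and we say that it is *born* at node $v$ at time $t$.

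Every vertex of $A(v,t)\setminus P(v,t)$ is born before time $t$. This follows from (3) with $\theta(v)=t$ and $\theta=t-1$ elsewhere, for which $\operatorname{cap}(\theta)=0$.

We evaluate the sets $P(v,t)$ in order of $t$. Just before step $t\ge1$ we perform one task. Let $2^j$ be the largest power of two that divides $t$, and put
$$I^-=[t-2^j,t),\qquad I^+=[t,t+2^j)\cap[0,T].$$
Let $H_v$ consist of the vertices born at $v$ during $I^-$. Let $R_v$ consist of the vertices born anywhere during $I^-$ that lie in $A(v,t')$ for some $t'\in I^+$.

This task has span $2^{j+1}$. To see this, take
$$\theta=\min\{T,\ t-2^j-1+\varphi\},$$
so that $\operatorname{cap}(\theta)\le\operatorname{cap}(\varphi)$. Condition (i) puts $\tau$ in $A(\theta)$. Condition (ii) says that $\varphi=0$ at the node where $\tau$ is born, so $\tau\notin P(\theta)$. Now apply (3).

For any two times $t''<t'$, their highest differing binary digit gives a step $t\le t'$ with $t''\in I^-$ and $t'\in I^+$. Hence every vertex is delivered before it is needed. The spans add up to $O(T\log(2T))=O(T\log N)$, and Lemma 4 completes the proof. ∎

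A graph with no operations describes pure communication. This gives a bound on the gap asked about in [8].

**Corollary 2.** *Suppose that $p$ independent one-word messages, each with its own source and set of receivers, can be delivered in $T$ rounds by a zero-error network code. Then forwarding and copying deliver them in $O(T\log^4N)$ rounds.*

*Proof.* Run many copies of the code side by side on longer words. This gives an admissible protocol with $M=0$ and does not change $\mathrm{OPT}$. Apply Theorem 3 with $D=0$. ∎

## VI. Discussion

### A. Role of the assumptions

Theorem 1 shows that even an exact algorithm for the minimum-delay embedding with bounded capacity can miss the achievable delay by a factor $\Omega(\sqrt n/\log^2n)$, for almost all operations on long words. The construction relies on free local computation, since the hub performs all sweeps at time zero. It also uses one node of degree about $\sqrt n$. We do not know whether a polynomial gap exists on networks of bounded degree.

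Theorems 2 and 3 concern admissible protocols. They make no claim about protocols that read the entire tables of the operations. They also start from a suitable run of a protocol, so they are not approximation algorithms for $\mathrm{OPT}$.

### B. Protocols that only compute forwards

Our separation uses backward queries. Consider admissible protocols that code and recompute freely but make only forward queries. Theorem 2 limits their gain to a factor $O(T\log^4N)$, and Theorem 3 improves this in two cases. Whether their gain can be polynomial in $N$ remains open.

## References

[1] A. Giridhar and P. R. Kumar, "Computing and communicating functions over sensor networks," *IEEE JSAC*, 2005.

[2] J. Dean and S. Ghemawat, "MapReduce: Simplified data processing on large clusters," *OSDI*, 2004.

[3] P. Vyavahare, N. Limaye and D. Manjunath, "Optimal embedding of functions for in-network computation: Complexity analysis and algorithms," arXiv:1401.2518.

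[4] V. Shah, B. K. Dey and D. Manjunath, "Network flows for functions," arXiv:1009.6057.

[5] P. Vyavahare, N. Limaye, A. A. Diwan and D. Manjunath, "On the maximum rate of networked computation in a capacitated network," arXiv:1507.04234.

[6] S. Kannan and P. Viswanath, "Multi-session function computation and multicasting in undirected graphs," *IEEE JSAC*, 2013.

[7] X. Zhang, B. Li and Z. Li, "Network coding can beat routing in undirected multiple-unicast networks," arXiv:2610.09367.

[8] M. Braverman and Z. He, "Undirected multicast network coding gaps via locally decodable codes," arXiv:2510.18737.

[9] B. Haeupler, D. Wajc and G. Zuzic, "Network coding gaps for completion times of multiple unicasts," arXiv:1905.02805.

[10] G. Emdin, R. Guerraoui and A. Paramonov, "On the completion time of broadcast," arXiv:2611.37489.

[11] A. Chattopadhyay, M. Langberg, S. Li and A. Rudra, "Tight network topology dependent bounds on rounds of communication," arXiv:1608.03313.

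[12] B. Tahmasebi, M. A. Maddah-Ali, S. Parsaeefard and B. H. Khalaj, "Optimum transmission delay for function computation in NFV-based networks: The role of network coding and redundant computing," arXiv:1807.03337.

[13] S. Li, M. A. Maddah-Ali, Q. Yu and A. S. Avestimehr, "A fundamental tradeoff between computation and communication in distributed computing," *IEEE Trans. Inf. Theory*, 2018.

[14] B. Fisch, "Tight proofs of space and replication," *EUROCRYPT*, 2019.

[15] E. Cecchetti, B. Fisch, I. Miers and A. Juels, "PIEs: Public incompressible encodings for decentralized storage," *ACM CCS*, 2019.

[16] P. Erdős, R. L. Graham and E. Szemerédi, "On sparse graphs with dense long paths," *Comput. Math. Appl.*, 1975.

[17] C. Dwork, M. Naor and H. Wee, "Pebbling and proofs of work," *CRYPTO*, 2005.

[18] S. Dziembowski, T. Kazana and D. Wichs, "One-time computable self-erasing functions," *TCC*, 2011.

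[19] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, 1995.

[20] Y. Bartal, "Probabilistic approximation of metric spaces and its algorithmic applications," *FOCS*, 1996.

[21] J. Fakcharoenphol, S. Rao and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *J. Comput. Syst. Sci.*, 2004.

[22] F. T. Leighton, B. M. Maggs and S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, 1994.

## Appendix: Proof of Lemma 2

We generate the random instance in two steps. First choose a uniform vector $y\in\Sigma^\Omega$ and an independent uniform interpretation $g^0$. For an operation $\omega$, let $\bar y_\omega$ be the tuple of entries of $y$ at its operands, and put $\gamma_\omega=g^0_\omega(\bar y_\omega)$. Then obtain $g_\omega$ from $g^0_\omega$ by changing its value at $\bar y_\omega$ to $y_\omega$.

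Let $x$ be the restriction of $y$ to the sources. Then $y$ is the vector of true values for $(x,g)$. The map $(y,g^0)\mapsto(x,g,\gamma)$ is a bijection, so $x$, $g$ and $\gamma$ are independent and uniform.

Run the protocol on $(x,g)$. Call the run *regular* if its outputs are correct and no backward query to any $\omega$ fixes the result entry to $\gamma_\omega$. The run is independent of $\gamma$, so it is regular with probability at least $1/2-M2^{-b}>1/4$.

In a regular run, a query that does not hit its operation has the same answer under $g$ and $g^0$. Indeed, the answers can differ only if the fixed entries agree with $(\bar y_\omega,y_\omega)$ or with $(\bar y_\omega,\gamma_\omega)$. In the first case the query is a hit. In the second case it is either forward, and so a hit, or backward, which regularity excludes.

Now fix $\theta$, $g^0$ and the coins, so that the run is determined by $y$. We describe a decoder that recovers $y$ for any regular run. It simulates each node $v$ through time $\theta(v)$, in order of time and with a fixed order among the nodes.

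For each operation, the decoder is told the position of the first simulated query that hits it, or that there is none. This information has at most $(M+1)^p$ possible values. The decoder also reads the following words from a tape, as it needs them.

1. The sources of the nodes $v$ with $\theta(v)\ge0$.
2. The words received in the simulated part whose sending is not simulated. On a link from $u$ to $v$, these are the words sent at times $\theta(u)+1,\ldots,\theta(v)-1$. There are $\operatorname{cap}(\theta)$ of them in all.
3. At the first hit of each operation $\omega$, the true value of the missing entry.

After the first hit of $\omega$, the decoder knows $(\bar y_\omega,y_\omega)$ and hence all of $g_\omega$. Before that hit it answers queries to $\omega$ from $g^0_\omega$, which is correct by regularity. So the simulation is exact, and it reads $\operatorname{cap}(\theta)+|P(\theta)|$ words.

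At the end the decoder knows the set $A(\theta)$ and the entries of $y$ on it. For the outputs in $A(\theta)$, this uses the correctness of the run. It then reads the remaining $p-|A(\theta)|$ entries of $y$.

Since $P(\theta)\subseteq A(\theta)$, a violation of (3) means that at most $p-1$ words are read in total. Hence at most $(M+1)^p2^{b(p-1)}$ vectors $y$ give a regular run that violates (3) for this $\theta$.

There are $(T+2)^n$ choices of $\theta$. So the probability of a regular run with some violation is at most
$$(T+2)^n(M+1)^p\,2^{-b}\le\tfrac14.$$
Regular runs have probability greater than $1/4$, so some regular run satisfies (3) for every $\theta$. ∎
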